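# The Minimum Transmission Rate of Event-Triggered LPV Control Cannot Be Computed, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered controllers for linear parameter-varying (LPV) systems are meant to save transmissions, but existing designs do not say how close they come to the best saving. We study the least worst-case transmission rate at which a discrete-time affine LPV plant can be stabilized through a zero-order hold, when the scheduling is measured and may vary arbitrarily. First, for each $\varepsilon\in(0,1/2)$, no algorithm distinguishes plants whose rate is at most $\varepsilon$ from plants whose rate is at least $1-\varepsilon$. This holds for rational multi-input plants of a fixed order polynomial in $1/\varepsilon$, with one scheduling variable, a parameter-dependent input matrix, and a known quadratically stabilizing gain. Then, we show that on these plants the signal-to-noise ratio needed to certify the low rate from data has no computable bound. Finally, we give a terminating, though not efficient, design from noisy full-rank data whose rate approaches the minimum, up to any chosen tolerance, as the noise vanishes.

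## I. Introduction

LPV models describe nonlinear plants by linear dynamics whose coefficients depend on a measured scheduling signal. When the input reaches the actuator over a network, an event trigger decides at each instant whether a new value is sent or the old one is held. Ma, Zhang, Liu, Hu, and Shi [1] compute a scheduled gain and such a trigger from noisy data by semidefinite programming, and report large savings in simulation. Their conditions concern stability and do not bound the transmission rate. Since saving transmissions is the purpose of the trigger, one would like a design procedure that comes close to the best possible saving. This paper determines in what sense such a procedure can exist.

### A. Related Literature

Lyapunov-based triggering [2] has data-driven versions for time-invariant plants [3], [4], which [1] combines with direct LPV synthesis [5]. Rollout designs guarantee an improvement over periodic control [6], [7]. For time-invariant loops with a given gain, finite abstractions have been used to compute average inter-event times [8] and to increase them [9]. None of these works computes the best rate of an LPV plant over all controllers and triggers.

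Boundedness of switched linear systems is undecidable in discrete time [10], and uniform stability was recently shown undecidable in continuous time [11]. These are questions about an exact threshold, and the joint spectral radius can still be approximated to any accuracy [12]. The closest earlier result is that of Tsitsiklis and Blondel [13], who showed that the lower spectral radius cannot be approximated. Related results concern stabilization by switching [14] and matrix multiplication games [15].

In those problems the controller selects a matrix from a finite set. Here it selects an unconstrained input that enters linearly, so it can superpose any two behaviors. Moreover, finitely many extra transmissions do not change a rate. The known reductions therefore do not apply. To our knowledge, no inapproximability result for transmission rates has appeared.

We borrow three ideas. Encoding a choice of matrix by a union of subspaces appears in [16]. Letting an opponent challenge a claimed computation is standard in undecidability proofs for games, such as [17]. That perturbations can restore decidability is known for hybrid systems [18].

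### B. Technical Contributions

All results concern state feedback and worst-case scheduling without a bound on its variation.

- No algorithm separates minimum rate at most $\varepsilon$ from minimum rate at least $1-\varepsilon$, for multi-input plants with one scheduling variable and a parameter-dependent input matrix (Theorem 1). Thus every terminating design procedure fails to certify a saving above 1% on some plant where 99% is possible.
- For the same plants, neither the data accuracy needed to certify a low rate nor the transient needed to attain it has a computable bound (Theorem 2).
- For every rational polytopic plant, the design problem becomes solvable when the benchmark is required to have a slightly larger robustness margin (Theorem 3). This gives a terminating and asymptotically optimal design from noisy full-rank data (Corollary 2).

### C. Outline of This Paper

Section II defines the minimum rate. Section III proves the results, Section IV gives an explicit example, and Section V concludes.

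### D. Notations

We write $|\cdot|$ for the largest absolute entry of a vector, matrix, or tuple, $\|\cdot\|$ for the maximum absolute row sum, and $\|\cdot\|_2$ for the Euclidean or spectral norm. A plant is *rational* if its matrices and the vertices of its scheduling polytope are rational. Its *size* is the number of bits describing it. A pair of matrices is *mortal* if some finite product of them is zero. We use two published results.

**Fact 1** [19]. No algorithm decides whether a pair of $48\times48$ integer matrices is mortal.

**Fact 2** [20]. An algorithm decides every sentence built from polynomial equations and inequalities with rational coefficients, logical connectives, and quantifiers over the reals.

## II. Problem Formulation

### A. System Description

Consider the plant $\Sigma$ given by
$$x_{k+1}=A(p_k)x_k+B(p_k)u_k+\omega_k, \tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, the maps $A$ and $B$ are affine, and $p_k$ is any sequence in a compact polytope $\mathbb P$. The distance between two plants is $\max_{p\in\mathbb P}\|[A(p)-A'(p),\,B(p)-B'(p)]\|$.

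A *controller* is any rule that determines $u_k$ from $x_0,p_0,\dots,x_k,p_k$. The actuator holds its last value, so a transmission is needed exactly when the input changes. With $u_{-1}=0$, let
$$\mathcal N_k=\#\{0\le j<k:\ u_j\ne u_{j-1}\}.$$
This covers static and dynamic triggers, self-triggering, and nonlinear feedback with memory.

**Definition 1.** A rate $r$ is *achievable with margin* $\eta\ge0$ if some controller and constants $c\ge1$, $\gamma\in(0,1)$ satisfy
$$|(x_k,u_k)|\le c\gamma^k|x_0|,\qquad \mathcal N_k\le rk+c \tag{2}$$
for all $k$, all initial states, all scheduling signals, and all disturbances with
$$|\omega_k|\le\eta\,|(x_k,u_k)|. \tag{3}$$
Let $r_\eta(\Sigma)\in[0,1]\cup\{\infty\}$ be the infimum of these rates. The *minimum transmission rate* is $r_0(\Sigma)$.

A controller with margin $\eta$ works for every plant within distance $\eta$ of $\Sigma$.

A data set consists of $\mathcal T$ transitions of (1), from one or several experiments. A plant is *consistent* with it if it explains every transition with $|\omega|\le\delta$. Let $\Theta$ have columns $\mathrm{Col}(1,p)\otimes\mathrm{Col}(x,u)$. We call the data *$\theta$-exciting* if $\Theta\Theta^\top\succeq\theta^2I$ with $\theta>0$, a quantitative form of the rank condition in [1]. The least-squares estimate differs from a consistent plant by $W\Theta^\dagger$, where $W$ collects that plant's residuals. Their distance is therefore at most
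$$\eta_0=c_0\,\delta\sqrt{\mathcal T}/\theta, \tag{4}$$
where $c_0$ is computable from $n$, $m$, and $\mathbb P$.

### B. Heuristic Inspiration

A stabilizable time-invariant plant has $r_0=0$. One steers the state into the stable subspace of $A$ in $n$ steps and then sends zero.

Scheduling changes this. For $G\ge1$ and $\mathbb P=[-1,1]^2$, consider
$$y_{k+1}=\tfrac12y_k+p^{[1]}_ke_k,\qquad e_{k+1}=Gp^{[2]}_ky_k+u_k.$$
The feedback $u=-Gp^{[2]}y$ is stabilizing. However, the scheduler can choose signs so that $|y_{k+2}|\ge|y_k|/4$ always, and $|y_{k+2}|\ge G|y_k|$ whenever the input is held at time $k$. Multiplying these inequalities gives $r_0\ge\log G/\log(4G)$. A stored number $y$ can thus demand transmissions for as long as it is nonzero.

We will build a plant that asks the controller to exhibit a zero product of two matrices. The controller can cheat by applying each matrix to a part of the state. The scheduler then stores evidence of the split, and each stored number demands transmissions during a small fraction of all later time. A controller that knows a zero product is left with at most one such number. Any other controller is left with enough of them to occupy nearly all the time.

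**Definition 2.** Fix $\varepsilon\in(0,1/2)$. A plant is *cheap* if $r_0\le\varepsilon$. It is *expensive* if there is an initial state from which, for every controller, some scheduling signal makes the undisturbed state unbounded or forces $\liminf_k\mathcal N_k/k\ge1-\varepsilon$.

An expensive plant has $r_0\ge1-\varepsilon$, and settling for practical stability does not help. We address three problems.

**Problem 1.** Can a terminating procedure tell cheap plants from expensive ones?

**Problem 2.** How accurate must data be to certify that a plant is cheap?

**Problem 3.** What optimality guarantee can a design from noisy data provide?

## III. Limits of Learning Event-Triggered LPV Controllers

### A. Finite-Horizon Rate Verification

Let $\mathsf W(T,J,\eta)$ be the following statement. From every $|x_0|\le1$, against all scheduling signals and all disturbances satisfying (3), the controller can force $|x_T|<1/2$ while changing the input at no more than $J$ of the instants $1,\dots,T-1$. The input $u_0$ is free, and the inputs need not be bounded.

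A *table* is a finite ordered list of rules. Each rule names an instant, a number of changes already made, and a rational box for $(x_k,u_{k-1},p_k)$. It prescribes either holding or sending a given rational vector. At instant $0$ it sends, regardless of $u_{-1}$. A table is *valid* if following its first applicable rule wins the game in $\mathsf W(T,J,\eta)$. For rational $\Sigma$ and $\eta$, validity is decidable by Fact 2.

The associated *tabular controller* restarts the table every $T$ steps. It scales states and inputs by the value $\sigma$ of $|x|$ at the restart, and uses zero input if $\sigma=0$.

**Lemma 1.** If $\mathsf W(T,J,\eta)$ holds, there is a valid table whose controller achieves rate $(J+1)/T$ with some margin larger than $\eta$. Moreover,
$$r_\eta=\inf\{(J+1)/T:\ \mathsf W(T,J,\eta)\text{ holds}\},\qquad \lim_{\eta\downarrow0}r_\eta=r_0. \tag{5}$$

*Proof.* Let $O_{t,j}$ be the set of pairs $(x,v)$, with $v$ the held input, from which the controller can force $|x|<1/2$ after $t$ more steps with at most $j$ changes. Put $O_{t,-1}=\emptyset$. Let $\Gamma(x,u,p)$ be the compact set of pairs $(x^+,u)$ allowed by (1) and (3). Then $(x,v)\in O_{t+1,j}$ exactly when, for each $p\in\mathbb P$,
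$$\Gamma(x,v,p)\subset O_{t,j}\quad\text{or}\quad\Gamma(x,u,p)\subset O_{t,j-1}\text{ for some }u.$$
The set $\Gamma$ varies continuously with its arguments and $\mathbb P$ is compact. By induction, every $O_{t,j}$ is open.

Let $Q\subset O_{t+1,j}$ be compact. Cover $Q\times\mathbb P$ by finitely many closed rational boxes, on each of which a single decision works, with a rational input if it sends. The successors, enlarged by a small closed neighborhood, form compact subsets of $O_{t,j}$ and $O_{t,j-1}$. Start from the unit ball with the free first input and repeat this construction $T$ times. The result is a valid table that also tolerates an extra disturbance of some size $\tau>0$.

States and inputs are bounded on the table, so this tolerance gives a margin larger than $\eta$. Each period halves $|x|$ and uses at most $J+1$ transmissions, which proves (2).

Conversely, (2) implies $\mathsf W(T,\lceil rT+c\rceil,\eta)$ for all large $T$. This proves the formula in (5). The limit follows from monotonicity in $\eta$ and the larger margin just obtained. ∎

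**Remark 1.** Let the controller hold until the next restart whenever no rule applies. Under an additive disturbance bounded by $\delta$, either $\delta\le\tau\sigma$ and the period halves the state, or the state stays $O(\delta)$ during that period. Hence every rate above $r_0$ is also achievable with input-to-state stability, the notion used in [1].

### B. A Linear Game for Matrix Mortality

Fix integer $d\times d$ matrices $M_1,M_2$ and an integer $N\ge2$. Put $\nu=\max\{2,\|M_1\|,\|M_2\|\}$.

The state $s$ of the game consists of matrices $X_1,\dots,X_N\in\mathbb R^{d\times d}$, scalars $f_0,\dots,f_N$, and a ring of scalar cells $y_1,\dots,y_N$. Its output is
$$Cs=(X_1,\dots,X_N,y_1).$$
In each round the controller *commits* to $(\zeta,Y_1,\dots,Y_N)$, where $\zeta$ has the shape of $s$ and $Y_i\in\mathbb R^{d\times d}$. A *residual* vector $e$ of fixed length is then revealed. Knowing all of this, the scheduler makes a move consisting of five steps.

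1. *Withdrawal.* Replace $s$ by $s-\zeta$. Optionally overwrite $f_0$ by one entry of $(\zeta,e)$.
2. *Multiplication.* Choose $i\in\{1,\dots,N\}$ and $a\in\{1,2\}$. Put $Z_1=Y_i$ and $Z_2=X_i-Y_i$. Replace $X_i$ by $M_aZ_a$, and set the other $X_j$ to zero.
3. *Challenge (optional).* Overwrite $f_i$ by one entry of $Z_a$, and overwrite one ring cell by one entry of $Z_{3-a}$.
4. *Launch (optional).* Choose $j\in\{0,\dots,N-1\}$ and put $X_{j+1}=f_jI$. Then set the other matrices, $f_j$, and $f_1,\dots,f_N$ to zero.
5. *Rotation.* Rotate the ring by one position.

There are finitely many moves, and each is a linear map of $(s,\zeta,Y,e)$ with integer coefficients.

**Lemma 2.** Suppose $M_{w_L}\cdots M_{w_1}=0$ and $e=0$ in every round. Allow the scheduler also to multiply $s$ by a number in $[0,1]$ after each move. Then the controller has a strategy with $|(\zeta,Y)|\le|s|$ and the following property, from every initial state. Apart from at most $1+NL$ rounds, the commitment is zero, and $Cs\ne0$ at most once in any $N$ consecutive rounds.

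*Proof.* In the first round commit to $\zeta=s$ and $Y=0$. Afterwards take $\zeta=0$. We show that the state then always has one of these types:

- Type $\mathrm A$: only $f_0$ can be nonzero.
- Type $\mathrm B_i$: only $X_i$ and $f_i$ can be nonzero, and $X_i$ is a multiple of $M_{w_t}\cdots M_{w_1}$. Here $t$ counts the rounds since $X_i$ was launched, and $X_i=0$ for $t\ge L$.
- Type $\mathrm C$: only one ring cell can be nonzero.

In type $\mathrm B_i$ with $t<L$, take $Y_i=X_i$ if $w_{t+1}=1$ and $Y_i=0$ otherwise. Take every other $Y_j$ to be zero, and take $Y=0$ in all other situations.

The first round produces type $\mathrm A$ or $\mathrm B_1$, and so does any round starting in type $\mathrm A$. Type $\mathrm C$ is preserved, since only zeros are written.

Consider type $\mathrm B_i$. If $X_i=0$ or the scheduler chooses another index, steps 2 and 3 write only zeros. If it chooses $i$ and $a=w_{t+1}$, then $Z_{3-a}=0$. The product advances and the ring stays zero. If it chooses the other $a$, then $Z_a=0$, so $X_i$ becomes zero. A challenge then also sets $f_i=0$ and gives type $\mathrm C$. Finally, a launch turns type $\mathrm B_i$ into type $\mathrm B_{i+1}$ or into the zero state.

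Thus each $X_i$ is nonzero in at most $L$ rounds after the first. In the remaining rounds the commitment is zero, and $Cs\ne0$ only when the single nonzero cell is in position 1. ∎

**Lemma 3.** Suppose no product of length at most $L\in\mathbb N\cup\{\infty\}$ vanishes. Fix $G\ge1$, and call a round *lazy* if $|e|\ge G|Cs|$. Start with $X_1=I$ and all other registers zero. Then the scheduler has a strategy such that, after $R\le L$ rounds of which $H$ are lazy,
$$|s|\ge\tfrac14\,G^H(16\nu)^{-R}. \tag{6}$$
If $|e|\ge4^{-L}|Cs|$ in every round, then (6) holds for all $R$.

*Proof.* *The strategy.* Play is divided into epochs. An epoch starts with $X_1=\pm\mu I$ and $f_0=0$, where $\mu>0$. Number its rounds $t=0,1,\dots$, and let $s_t$ be the state at the start of round $t$.

In step 1, make $|f_0|$ as large as possible, and call the result $\varphi_{t+1}$. Put $\varphi_0=0$. Either the amount withdrawn from $f_0$ or the remainder has modulus at least $|f_0|/2$. Hence
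$$\varphi_{t+1}\ge\max\{\varphi_t/2,\ |\zeta_t|,\ |e_t|\}. \tag{7}$$
If
$$\varphi_{t+1}\ge\mu(16\nu)^{-(t+1)}, \tag{8}$$
launch from $f_0$. This starts a new epoch with parameter $\varphi_{t+1}$.

Until (8) occurs, pass through levels $i=1,\dots,N$. Level $i$ starts at a time $t_i$ with $X_i=\pm\mu_iI$, where $t_1=0$ and $\mu_1=\mu$. Assign to each level its own ring cell, and follow that cell as the ring rotates. In each round of level $i$, proceed as follows.

- Choose index $i$, and choose $a$ with $|Z_a|\ge|Z_{3-a}|$.
- If $|Z_{3-a}|$ is at least as large as in all earlier rounds of this level, challenge. Store entries of largest modulus in $f_i$ and in the assigned cell.
- If now $|X_i|<\mu_i/2$, end the level. For $i<N$, launch from $f_i$ in the same move.

After level $N$ ends, make no challenges, and launch only when (8) holds.

*The output stays large.* Fix a time $t\le L$ in an epoch. Put $\rho=\max_{j<t}|\zeta_j|$, with $\rho=0$ if $t=0$, and define the decreasing sequence
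$$\psi_j=\mu(4\nu)^{-j}-2j\rho.$$
We prove by induction on $i$ that $\mu_i\ge\psi_{t_i}$ whenever $t_i\le t$, and that the cell of each completed level has modulus at least $\psi_t$ at time $t$. For $i=1$ we have $\mu_1=\psi_0$.

Suppose level $i$ ends at $t_{i+1}\le t$, after $\tau\ge1$ rounds. Let $\beta$ be the largest $|Z_{3-a}|$ during that level. Each round replaces $X_i$ by $M_a(X_i-E)$ with $|E|\le\rho+\beta$. The final $X_i$ therefore differs from $\pm\mu_i$ times a product of length $\tau$ by at most
$$(\rho+\beta)(\nu+\dots+\nu^\tau)\le2\nu^\tau(\rho+\beta).$$
That product is a nonzero integer matrix, whereas the final $|X_i|$ is below $\mu_i/2$. Consequently,
$$\beta\ge\mu_i(4\nu)^{-\tau}-\rho\ge\mu(4\nu)^{-t_{i+1}}-(2t_i+1)\rho.$$
The last challenge of the level stored two numbers of modulus at least $\beta$. By a time $t'\in[t_{i+1},t]$, at most $t'-t_i-1$ further withdrawals have occurred, each of size at most $\rho$. Also,
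$$\beta-(t'-t_i-1)\rho\ge\psi_{t'}.$$
Taking $t'=t_{i+1}$ for $f_i$ and $t'=t$ for the ring cell completes the induction.

At time $t$, either some level is running and $|X_i|\ge\mu_i/2$, or all $N$ cells have modulus at least $\psi_t$. In both cases $|Cs_t|\ge\psi_t/2$. By (7) and the failure of (8) in the preceding round,
$$2t\rho\le t2^t\varphi_t\le t2^{-t}\mu(4\nu)^{-t}\le\tfrac12\mu(4\nu)^{-t}.$$
It follows that
$$|Cs_t|\ge\tfrac14\mu(4\nu)^{-t}\ge4^t\mu(16\nu)^{-(t+1)}. \tag{9}$$

*Conclusion.* An epoch ending in round $t$ multiplies $\mu$ by at least $(16\nu)^{-(t+1)}$. By (7) and (9), a lazy round ends its epoch and contributes a further factor $G$. Multiplying over the completed epochs and applying the first inequality of (9) to the current epoch gives (6).

If $|e|\ge4^{-L}|Cs|$, then (9) forces (8) in round $t=L$ at the latest. The condition $t\le L$ then holds in every epoch, so the argument applies for all $R$. ∎

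### C. Realization by an LPV Plant

Take an integer $h\ge2$ and put $N=h^2$. Let $e$ consist of $h+1$ blocks, each with the shape of $Cs$. For fixed $d$, steps 1–4 offer $O(hN)$, $O(N)$, $O(N)$, and $O(N)$ choices. Repeating some moves if necessary, list the moves as $F_q$, $q\in\{0,1\}^b$, with $2^b=O(h^9)$.

The plant has $\mathbb P=[0,1]$ and is a cyclic cascade of
$$D=h+2+2b$$
stages. Each stage has its own state block and, where needed, its own input block. At every instant, each stage writes $\alpha$ times the following value into the next state block.

| Stage | Its state | Value written |
|---|---|---|
| Commit (once) | $s$ | $(s,\ u,\ \lambda Cs)$, where $u=(\zeta,Y)$ |
| Test ($h$ times) | $(s,\dots)$ | $(s,\dots,\ (2p-1)G\,Cs+u)$ |
| List (once) | $(s,\zeta,Y,e)$ | $\big(F_q(s,\zeta,Y,e)\big)_{q\in\{0,1\}^b}$ |
| Branch | $(z,z')$ | $\big((1-p)z+pu,\ \ pz'+(1-p)u'\big)$ |
| Merge | $(z,z')$ | $(1-p)z+pz'$ |

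The residual $e$ consists of $\lambda Cs$ and the $h$ blocks appended by the tests. The list is followed by $b$ branch–merge pairs, in which $z$ and $z'$ are the two halves of the current block. Each pair halves the list, and the last pair feeds the commit stage.

This is a plant of the form (1), with $n,m=O(h^{11})$. Call it $\Sigma_\lambda$, for $\lambda\in[0,1]$.

Let $K(p)$ be the affine gain that applies $u=-(2p-1)GCs$ in the tests and zero elsewhere. Then $A(p)+B(p)K(p)=\alpha A^\circ(p)$, where $A^\circ$ is affine and independent of $\alpha$ and $G$. Let $\Lambda\ge1$ be the sum of the absolute values of all coefficients of $A^\circ$ at $\lambda=1$. Choose
$$\alpha=\frac1{2\Lambda},\qquad g=16\nu\,\alpha^{-D},\qquad G=g^h.$$
For all $p,\lambda\in[0,1]$, this gives
$$\|A(p)+B(p)K(p)\|\le\tfrac12,\qquad\|A(p)+B(p)K(p)\|_2\le\tfrac12. \tag{10}$$

**Lemma 4.**

(i) If $M_1,M_2$ are mortal, then $r_0(\Sigma_0)\le2/h$.

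(ii) Suppose no product of length at most $L\in\mathbb N\cup\{\infty\}$ vanishes. There is an $x_0$ with $|x_0|=1$ such that, for every controller of the undisturbed plant $\Sigma_\lambda$, some scheduling signal gives
$$\mathcal N_{RD}\ge(h-1)R-\log_g\big(4|x_{RD}|\big) \tag{11}$$
for all $R\le L$. If $\lambda\ge4^{-L}$, this holds for all $R$.

*Proof.* Following an initial state block around the cycle defines a *thread*. The $D$ threads occupy different stages at each instant and do not influence one another. One trip around the cycle is one round. Rescaling $x_k$ and $u_k$ by $\alpha^{-k}$ removes the factor $\alpha$, and we use these coordinates when referring to the game.

(i) Control each thread separately. Apply $K$ until the thread first reaches the commit stage. From then on, commit as in Lemma 2 and apply $K$ in the tests, so that $e=0$.

At a branch with $p\in(0,1)$, choose $u$ and $u'$ to make the output zero. The thread then stays zero with zero input. At a branch with $p\in\{0,1\}$, apply zero input. One half of the output is then zero, and the merge returns the other half multiplied by a number in $[0,1]$. Each completed round is therefore a round of Lemma 2.

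Each step of a thread agrees with the feedback $K$, annihilates the thread, or appends a commitment no larger than $|s|$. By (10), $|x_k|\le2^{-k}|x_0|$.

The test inputs vanish when $Cs=0$, and a thread is annihilated at most once. By Lemma 2, a thread uses nonzero input at no more than $hT/(ND)+c_1$ of the first $T$ instants. Here $c_1$ is independent of $T$, $x_0$, and the scheduling. The full input can change at time $k$ only if $u_k$ or $u_{k-1}$ is nonzero. Summing over threads gives
$$\mathcal N_T\le2T/h+2Dc_1.$$
Thus $\mathsf W(T,\lceil2T/h+2Dc_1\rceil,0)$ holds for all $T\ge2$. Lemma 1, which permits the unbounded branch inputs used here, yields $r_0\le2/h$.

(ii) Put the initial state of Lemma 3 in the commit stage, set the other blocks to zero, and follow this thread. Use $p=0$ at its commit and list stages.

At a test, let $v$ be the value its input block would have if the input were held. The scheduler knows $v$, and chooses $p\in\{0,1\}$ so that
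$$|(2p-1)GCs+v|\ge G|Cs|.$$
This is possible by the triangle inequality. A round that is not lazy therefore contains a transmission at each of its $h$ tests.

After the tests, let $q$ be the move prescribed by Lemma 3. Use $p=q_j$ at both stages of the $j$th branch–merge pair. That pair returns $z$ if $q_j=0$ and $z'$ if $q_j=1$, whatever inputs are applied. Hence the thread executes the move $F_q$ exactly.

Since $|e|\ge\lambda|Cs|$, Lemma 3 gives, in the stated ranges of $R$,
$$|x_{RD}|\ge\tfrac14\alpha^{RD}G^H(16\nu)^{-R}=\tfrac14g^{hH-R}.$$
Combining this with $\mathcal N_{RD}\ge h(R-H)$ proves (11). ∎

### D. Undecidability of the Rate Gap

**Theorem 1.** For each $\varepsilon\in(0,1/2)$, there are fixed dimensions $n,m=O(\varepsilon^{-12})$ and a computable family of rational plants (1) with $\mathbb P=[0,1]$ such that:

1. Each plant comes with a rational affine gain satisfying $\|A(p)+B(p)K(p)\|_2\le1/2$ on $\mathbb P$.
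2. Each plant is either cheap or expensive.
3. No algorithm decides, for all plants of the family, which alternative holds.

*Proof.* Take $d=48$. Since $D=h+O(\log h)$, we can choose $h=O(\varepsilon^{-1}\log(1/\varepsilon))$ with
$$2/h\le\varepsilon,\qquad(h-1)/D\ge1-\varepsilon/2. \tag{12}$$
The family consists of the plants $\Sigma_0$ built from all integer pairs $M_1,M_2$. Statement 1 is (10).

A mortal pair gives a cheap plant by Lemma 4(i). For any other pair, (11) holds with $L=\infty$. If the state is bounded, then (11), (12), and monotonicity of $\mathcal N_k$ give $\liminf_k\mathcal N_k/k\ge1-\varepsilon/2$. The plant is therefore expensive. An algorithm separating the two cases would contradict Fact 1. ∎

**Corollary 1.** For no constant $a<1/2$ can an algorithm approximate $r_0$ within absolute error $a$ on all stabilizable rational plants.

Moreover, consider any terminating procedure that maps rational, noise-free, full-rank data to a rational upper bound on $r_0$, or reports failure. For each $\varepsilon\in(0,1/2)$, there are such data from a cheap plant on which it fails or returns at least $1-\varepsilon$.

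*Proof.* For the first claim, take $\varepsilon<1/2-a$ and compare the estimate with $1/2$.

For the second, generate full-rank data by one transition from each unit vector $(x,u)$ at $p=0$ and at $p=1$. If the claim were false, the procedure would return a value below $1-\varepsilon$ exactly on the cheap plants of Theorem 1. ∎

**Remark 2.** By Fact 2, the same argument applies to every sufficient condition for $r_0<1-\varepsilon$ that consists of finitely many polynomial or matrix inequalities computed from the data. This includes linear and bilinear matrix inequalities, and sum-of-squares programs whose degree is any computable function of the data. Each such condition is infeasible for some cheap plant.

**Remark 3.** The branch stages only serve to handle interior values of $p$. Omitting them proves Theorem 1 for two-mode switched systems, $p\in\{0,1\}$, with a constant input matrix.

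### E. Required Accuracy of the Data

The next obstruction does not depend on the computing power of the designer.

**Theorem 2.** Fix $\varepsilon\in(0,1/2)$ and a computable function $\Phi$ with positive integer values. The family of Theorem 1 contains a cheap plant $\Sigma$ with the following properties, where $\phi=\Phi(\operatorname{size}\Sigma)$.

1. Some expensive plant lies within distance $1/\phi$ of $\Sigma$. Hence every data set from $\Sigma$, of any length, with $|\omega|\le\delta/2$ and $|(x,u)|\le\phi\delta/2$, is consistent with an expensive plant at noise bound $\delta$.
2. If a controller guarantees $|x_k|\le c|x_0|$ and $\mathcal N_k\le(1-\varepsilon)k+c$ on all undisturbed trajectories of $\Sigma$, then $c\ge\phi$.

*Proof.* For a mortal pair, let $L+1$ be the length of its shortest zero product. Some mortal pair satisfies
$$L>\lceil6/\varepsilon\rceil\,\Phi(\operatorname{size}\Sigma_0).$$
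Otherwise, checking products up to a computable length would decide mortality. Take $\Sigma=\Sigma_0$ for this pair.

For $\lambda=4^{-L}$, the plant $\Sigma_\lambda$ is expensive by Lemma 4(ii) and (12). Its distance from $\Sigma_0$ is $\alpha\lambda\le1/\phi$. On the stated data, the predictions of the two plants differ by at most $\delta/2$. This proves statement 1.

For statement 2, note that $c\ge1$ and apply (11) with $R=L$. Together with (12), it gives
$$\varepsilon DL/2\le c+\log_g(4c)\le3c.$$
Hence $c\ge\varepsilon L/6\ge\phi$. ∎

**Remark 4.** Stabilization alone is undemanding on these plants. By (10), the gain $K$ stabilizes every plant within distance $1/(4\max\{1,\max_p\|K(p)\|\})$. By (4), an explicit excitation level therefore suffices for stabilization. No computable level suffices to certify a nearly minimal rate.

### F. Data-Based Control Synthesis

We now show that a small allowance in the robustness margin removes the obstruction. The proof uses Blackwell's approachability argument [21] and a standard construction of sub-eigenvectors for monotone homogeneous maps [22]. Both arguments are given in full.

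**Theorem 3.** There is an algorithm that takes a rational plant and rational numbers $0\le\eta<\eta'$ and $\varepsilon>0$, and always terminates. It either returns a tabular controller with margin $\eta$ and rate at most $r_{\eta'}+\varepsilon$, or correctly reports that $r_{\eta'}=\infty$.

*Proof.* Fix $T=\lceil2/\varepsilon\rceil$ and an integer $J\ge1$. Divide time into blocks of length $T$. Let $j$ count input changes, excluding the first instant of each block.

*Lower certificates.* A *trap* consists of a number $\kappa\ge1$ and a finite nonempty set $\mathcal Z\subset\mathbb R^n\setminus\{0\}$ with the following property. From each point of $\mathcal Z$, scheduling and disturbances of margin $\eta'$ can force
$$x_T=\mu z,\qquad z\in\mathcal Z,\qquad\mu\ge\kappa^{J-j}.$$
For each cardinality of $\mathcal Z$, existence of a trap is decidable by Fact 2. Repeating a trap gives
$$|x_{iT}|\ge\kappa^{\,iJ-\mathcal N_{iT}}\min_{z\in\mathcal Z}|z|,$$
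so a trap proves $r_{\eta'}\ge J/T$.

We claim that either a trap exists or $\mathsf W(iT,iJ+i-1,\eta)$ holds for some $i$.

Let $V\ge0$ be positively homogeneous of degree one and bounded on the unit sphere. For $\kappa\ge1$, put $V_T(x,v)=\kappa^{-J}V(x)$ and define
$$\begin{aligned}
Q_k(x,u,p)&=\sup_{|\omega|\le\eta|(x,u)|}V_{k+1}\big(A(p)x+B(p)u+\omega,\ u\big),\\
V_k(x,v)&=\sup_p\min\Big\{Q_k(x,v,p),\ \kappa\inf_uQ_k(x,u,p)\Big\},\quad1\le k<T,\\
(\mathcal B_\kappa V)(x)&=\sup_p\inf_uQ_0(x,u,p).
\end{aligned} \tag{13}$$
The map $\mathcal B_\kappa$ preserves this class of functions, is monotone, and commutes with positive scalars. Write $E(x)=|x|$. Then $\mathcal B_\kappa^iE$ is the value of the $i$-block game with payoff $\kappa^{j-iJ}|x_{iT}|$.

*Case 1: for every $\kappa\ge1$, some $i$ satisfies $\sup_{|x|=1}\mathcal B_\kappa^iE<1$.*

For each $\kappa$, a strategy forces $\kappa^{j-iJ}|x_{iT}|\le\gamma|x_0|$ with $\gamma\in(0,1)$. Assign to each of its plays the outcome
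$$\Delta=\big(\log\gamma-(j-iJ)\log\kappa,\ \ j-iJ\big).$$
The first coordinate bounds the logarithmic growth of the state, and the second is the excess number of changes. There are finitely many outcomes, and all satisfy $(1,\log\kappa)\cdot\Delta<0$. For the direction $(0,1)$, one block of zero input has a fixed growth bound and second coordinate $-J<0$.

These conditions are open in the direction. By compactness, finitely many strategies serve all unit directions $a\in\mathbb R^2_{\ge0}$. Repeat them so that they have a common duration, adding their outcomes. By compactness again, there is $\tau>0$ such that, for each $a$, one strategy guarantees $a\cdot\Delta'\le0$, where $\Delta'=\Delta+(\tau,\tau)$.

Let $S$ be the running sum of the vectors $\Delta'$, and let $S^+$ be its coordinatewise positive part. In each phase use the strategy for the direction of $S^+$, or any of the strategies if $S^+=0$. Then
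$$\|(S+\Delta')^+\|_2^2\le\|S^++\Delta'\|_2^2\le\|S^+\|_2^2+c_2$$
for a constant $c_2$. After $l$ phases, both coordinates of $\sum\Delta$ are at most $-\tau l+\sqrt{c_2l}$, which is below $-1$ for large $l$. If these phases comprise $i$ blocks, counting the $i-1$ later block starts gives $\mathsf W(iT,iJ+i-1,\eta)$.

*Case 2: for some $\kappa\ge1$, $\sup_{|x|=1}\mathcal B_\kappa^iE\ge1$ for all $i$.*

For each $l\ge1$, the sequence
$$U_0=E,\qquad U_{i+1}=\max\{E,\ (1+1/l)\mathcal B_\kappa U_i\}$$
is increasing and dominates $(1+1/l)^i\mathcal B_\kappa^iE$. It is therefore unbounded on the unit sphere. Normalizing a sufficiently late term gives a function $V^l$ with supremum one on the sphere and
$$V^l\le\max\{E/l,\ (1+1/l)\mathcal B_\kappa V^l\}.$$
Put $V(x)=\limsup_{l\to\infty,\ x'\to x}V^l(x')$. This function is upper semicontinuous and positively homogeneous, and has maximum one on the sphere.

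The upper limit passes through each operation in (13) with an inequality. For a supremum, take a convergent subsequence of near-maximizers. For an infimum or a minimum, fix the competing choice. Hence $V\le\mathcal B_\kappa V$. The suprema in (13) are attained by upper semicontinuity, so scheduling and disturbances of margin $\eta$ can force
$$\kappa^{j-J}V(x_T)\ge V(x_0). \tag{14}$$

Cover the sphere by finitely many closed cells of diameter at most $\tau'>0$, where
$$\tau'\Big(\max_p\|[A(p),B(p)]\|+\eta\Big)\le\eta'-\eta.$$
In each cell on which $V$ is not identically zero, choose a maximizer $\sigma$ and put $\sigma/V(\sigma)$ in $\mathcal Z$.

Starting in $\mathcal Z$, (14) gives $V(x_T)\ge\kappa^{J-j}>0$. Thus $x_T/|x_T|$ lies in such a cell, with maximizer $\sigma$. The extra margin $\eta'-\eta$ in the last step suffices to replace $x_T$ by $|x_T|\sigma$. This point equals $\mu\,\sigma/V(\sigma)$ with $\mu\ge V(x_T)\ge\kappa^{J-j}$. So $\mathcal Z$ is a trap, and the claim is proved.

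*The algorithm.* For $J=1,\dots,T+1$, search in parallel for a trap and for a valid table of margin $\eta$ and rate at most $(J+1)/T$. By the claim and Lemma 1, one search terminates. Return the first table found.

If this occurs at $J>1$, the preceding trap gives $r_{\eta'}\ge(J-1)/T$. For $J=1$ that inequality is trivial. The returned rate is thus at most $r_{\eta'}+2/T$. If only traps are found, the last one gives $r_{\eta'}>1$, so $r_{\eta'}=\infty$. ∎

**Procedure 1.** Design from rational $\theta$-exciting data with $\delta>0$ and rational tolerance $\varepsilon>0$.

1. Compute the least-squares plant $\widehat\Sigma$.
2. Choose a rational $\eta\in[\eta_0,2\eta_0]$, with $\eta_0$ from (4).
3. Apply Theorem 3 to $\widehat\Sigma$ with $\eta'=2\eta$.
4. Deploy the tabular controller, if one is returned.

**Corollary 2.** Procedure 1 terminates. If the true plant $\Sigma$ has $r_{3\eta}(\Sigma)<\infty$, it returns a controller that exponentially stabilizes every consistent plant at rate at most $r_{3\eta}(\Sigma)+\varepsilon$. If $r_0(\Sigma)<\infty$, this bound tends to $r_0(\Sigma)+\varepsilon$ as $\delta\sqrt{\mathcal T}/\theta\to0$.

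*Proof.* Every consistent plant lies within $\eta$ of $\widehat\Sigma$, so margin $\eta$ covers them all. The same distance bound gives $r_{2\eta}(\widehat\Sigma)\le r_{3\eta}(\Sigma)$. Apply Theorem 3 and (5). ∎

## IV. An Explicit Example

The sensitivity in Theorem 2 already appears with $2\times2$ matrices. For an integer $a\ge2$, take
$$M_1=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad M_2=\begin{bmatrix}a&0\\1&0\end{bmatrix}.$$
The matrix $M_1$ is invertible, and $M_2M_1^jM_2=(a-j)M_2$. The shortest zero product is therefore $M_2M_1^aM_2$, of length $a+2$.

Fix $\varepsilon=0.01$ and choose $h$ by (12). The plant $\Sigma_0$ has fixed dimensions and size $O(\log a)$. By Lemma 4, its minimum rate is at most 1%, while a plant within distance $4^{-(a+1)}$ needs at least 99%. The signal-to-noise ratio needed to exclude the second plant is doubly exponential in the size of the first. Both plants are stabilized by the same gain, with the same Lyapunov function $x^\top x$.

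## V. Conclusion

The minimum transmission rate of a stabilizable LPV plant lies in $[0,1]$, and no algorithm estimates it with a smaller worst-case error than the constant guess $1/2$. Nearly optimal event-triggered controllers can nevertheless be learned from increasingly accurate full-rank data, although no computable bound says how accurate the data must be.

The negative results on an interval use several inputs, an input matrix that loses rank at the endpoints, and unrestricted scheduling variation. The cases of a single input, a constant input matrix with convex scheduling set, and rate-bounded scheduling remain open. We also make no efficiency claim for Procedure 1.

## References

[1] R. Ma, S. Zhang, W. Liu, Z. Hu, and P. Shi, "Learning event-triggered controllers for linear parameter-varying systems from data," arXiv:2506.08366, 2025.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

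[3] C. De Persis, R. Postoyan, and P. Tesi, "Event-triggered control from data," *IEEE Trans. Autom. Control*, vol. 69, no. 6, pp. 3780–3795, 2024.

[4] Z. Yang, X. Lyu, D. Shi, and L. Shi, "Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems," arXiv:2605.17816, 2026.

[5] C. Verhoek, R. Tóth, and H. S. Abbas, "Direct data-driven state-feedback control of linear parameter-varying systems," *Int. J. Robust Nonlinear Control*, vol. 35, no. 16, pp. 6955–6977, 2025.

[6] D. Antunes and W. P. M. H. Heemels, "Rollout event-triggered control: Beyond periodic control performance," *IEEE Trans. Autom. Control*, vol. 59, no. 12, pp. 3296–3311, 2014.

[7] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: Performance beyond periodic control," arXiv:2611.27416, 2026.

[8] G. de A. Gleizer and M. Mazo Jr., "Computing the average inter-sample time of event-triggered control using quantitative automata," *Nonlinear Anal. Hybrid Syst.*, vol. 47, 101290, 2023.

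[9] G. de A. Gleizer, K. Madnani, and M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," in *Proc. IEEE CDC*, 2021.

[10] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, vol. 41, no. 2, pp. 135–140, 2000.

[11] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[12] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[13] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Syst.*, vol. 10, pp. 31–40, 1997.

[14] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, no. 2, pp. 1179–1198, 2017.

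[15] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn, and V. Kozyakin, "Entropy games and matrix multiplication games," in *Proc. STACS*, 2016.

[16] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," in *Proc. HSCC*, 2019.

[17] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk, "Energy and mean-payoff games with imperfect information," in *Proc. CSL*, 2010.

[18] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," in *Proc. LICS*, 2001.

[19] V. D. Blondel and J. N. Tsitsiklis, "When is a pair of matrices mortal?" *Inform. Process. Lett.*, vol. 63, no. 5, pp. 283–286, 1997.

[20] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[21] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, pp. 1–8, 1956.

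[22] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.
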